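\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cone}{\mathcal{S}_n^+}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\feas}{Feas}
\DeclareMathOperator{\sel}{Sel}
\DeclareMathOperator{\Span}{span}

\title{On implicit regularization: invariant subspaces and the nonexistence of regularizers for matrix factorization}
\author{Claude}
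\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient flow on a matrix factorization, started near zero, selects one of the many matrices that fit the data. A function minimized by this matrix has been sought since the nuclear norm conjecture of~\cite{gunasekar}. We prove that the conjecture holds for positive semi-definite $2\times2$ matrices, and that in every higher dimension any such function is constant away from the origin. More strongly, given any nonzero $X$ of corank at least two and almost any $Y$, we construct data which both matrices fit and on which the flow selects $X$. The construction is stable under perturbations of the data, and it has a counterpart for rectangular factorizations of every depth.
\end{abstract}

\section{Introduction}

A model with more parameters than training samples can fit these samples in many ways, and its behavior on new data depends on which fit the training algorithm returns. The theory of implicit regularization~\cite{neyshabur} proposes to describe this choice variationally. One looks for a function $K$, interpreted as a measure of complexity, such that the algorithm returns a minimizer of $K$ among all models that fit the data. For linear regression $K$ is the Euclidean norm, and for two-layer diagonal linear networks started near zero it is the $\ell_1$ norm~\cite{woodworth}.

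The standard test of this program is matrix factorization. One fits linear measurements $\tr(A_iZ)=y_i$ of an $n\times n$ matrix by writing $Z=UU^\top$ and following the gradient flow of the square loss in $U$, from a small initial condition.

\paragraph{The question and earlier work}
Gunasekar, Woodworth, Bhojanapalli, Neyshabur and Srebro~\cite{gunasekar} conjectured that $K$ is the nuclear norm, and proved this for commuting $A_i$. Recovery theorems under restricted isometry assumptions~\cite{lmz,stoger} agree with the conjecture. Belabbas~\cite{belabbas} studied it for positive semi-definite $A_i$ by means of invariant subspaces, and posed the general problem of determining the regularizer of a given flow.

Arora, Cohen, Hu and Luo~\cite{achl} gave evidence that norms do not suffice, and Razin and Cohen~\cite{razin} found completion problems on which all norms diverge. The latter authors proposed the rank as a replacement. Li, Luo and Lyu~\cite{lll} refuted the nuclear norm conjecture with a $4\times4$ example and related the flow to a greedy heuristic for rank minimization. These results eliminate particular candidates. They leave open whether some other function describes the selected matrix, and the survey~\cite{vardi} records that no expression for one is known.

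The closest result to ours is due to Vardi and Shamir~\cite{vs}, who showed that every regularizer for a single ReLU neuron is constant away from zero. We take from them the form of our first statement, and the idea of forcing $K$ to be constant by comparing several data sets. Related impossibility results for other models are in~\cite{dauber,zxlz}. The examples of~\cite{vs} rely on the flat part of the activation, and the Euclidean norm still describes the ReLU neuron up to a factor $2$. Accordingly, approximate regularizers and regularizers with a simple dependence on the data are suggested there as ways forward.

\paragraph{Our results and our approach}
We determine all regularizers for the factorization $UU^\top$ when $n\ge3$: there are only trivial ones. This is so even for the underdetermined positive semi-definite measurements of~\cite{belabbas}. The restriction on $n$ is sharp, since we prove the nuclear norm conjecture for $n=2$.

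Our main theorem shows that the flow can be made to prefer essentially any matrix to any other. It rules out approximate regularizers, regularizers valid only for generic data, and every selection rule that depends only on the set of solutions. We prove an analogous theorem for deep linear networks.

The method is the one advocated in~\cite{belabbas}, namely invariant subspaces together with the \L ojasiewicz inequality. We build a subspace that contains the desired solution, excludes its competitor, and attracts the flow near each saddle that the flow can visit. We then never need to know which saddles are visited, or for how long.

\section{Implicit regularization: which functions can be regularizers?}

\subsection{Primal and regularization problems}

Let $\cone$ be the cone of positive semi-definite $n\times n$ matrices and write $\ip AB=\tr(A^\top B)$. A {\bf data set} $\mu$ consists of symmetric matrices $A_1,\dots,A_q$ and numbers $y_1,\dots,y_q$. Put
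\[
J(Z)=\frac12\sum_{i=1}^q\big(y_i-\ip{A_i}{Z}\big)^2,\qquad
S(Z)=-\nabla J(Z)=\sum_{i=1}^q\big(y_i-\ip{A_i}{Z}\big)A_i .
\]
The {\bf feasible set} is $\feas(\mu)=\{Z\in\cone\mid J(Z)=0\}$. In the terminology of~\cite{belabbas}, the {\bf primal problem} is the gradient flow of $\frac12J(UU^\top)$, which we write for $U$ and for $Z=UU^\top$:
\begin{equation}\label{eq:flow}
\dot U=S(UU^\top)\,U,\qquad \dot Z=S(Z)Z+ZS(Z).
\end{equation}
We denote by $\varphi_\infty(\mu;Z)$ the limit of the trajectory issued from $Z$. Fix any $Z_0\succ0$, for instance the identity. The {\bf selected matrix} is
\[
\widehat X(\mu)=\lim_{\delta\to0^+}\varphi_\infty(\mu;\delta Z_0),
\]
when these limits exist. The {\bf regularization problem} is to minimize a function $K$ on $\feas(\mu)$.

\begin{definition}\label{def:reg}
A function $K:\cone\to[-\infty,\infty]$ is an {\bf implicit regularizer} over a class of data sets if, for every $\mu$ in the class such that $\widehat X(\mu)$ exists and is feasible, $\widehat X(\mu)$ minimizes $K$ on $\feas(\mu)$.
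\end{definition}

The conjecture of~\cite{gunasekar} says that the trace is an implicit regularizer over all data sets. We require no regularity or symmetry of $K$, and $K$ may depend on $Z_0$.

\subsection{The classification of regularizers}

Call a data set {\bf elementary} if $A_i=a_ia_i^\top$ with $a_1,\dots,a_q$ linearly independent, and all $y_i>0$. Such data have $q\le n$ and satisfy the rank spread condition of~\cite{belabbas}. They are also ordinary training sets $(a_i,y_i)$ for the network $a\mapsto\|U^\top a\|^2$ with quadratic activation.

\begin{theorem}\label{th:class}
\begin{enumerate}
\item[(i)] If $n=2$, the trace is an implicit regularizer over all data sets.
\item[(ii)] If $n\ge3$, every implicit regularizer over the elementary data sets is constant on $\cone\setminus\{0\}$.
\end{enumerate}
\end{theorem}

The origin is feasible only when $y=0$, and it is then selected. Hence for $n\ge3$ the implicit regularizers over all data sets are exactly the functions that are constant away from the origin and no larger at the origin.

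\subsection{Selection of a prescribed solution}

Theorem~\ref{th:class} could conceivably be due to small errors or to exceptional data. The next result shows that it is not.

\begin{theorem}\label{th:univ}
Let $X,Y\in\cone$, with $1\le r=\rank X\le n-2$ and $\range Y\not\subset\range X$.
\begin{enumerate}
\item[(a)] There is a data set $\mu$ with at most $r(r+3)/2$ measurements, for which $X$ and $Y$ are feasible, with the following property. For all $(\mu',Z)$ close to $(\mu,0)$ with $Z\succ0$, the limit $\varphi_\infty(\mu';Z)$ exists and belongs to $\feas(\mu')$, and it tends to $X$ as $(\mu',Z)\to(\mu,0)$.
\item[(b)] There is a data set $\mu$ whose feasible set is the intersection of $\cone$ with the line through $X$ and $Y$, and for which $\varphi_\infty(\mu;Z)\to X$ as $Z\to0$ with $Z\succ0$.
\end{enumerate}
The same holds for $r=n-1$ if, in addition, $v_j^\top Yv_j>v_j^\top Xv_j$ for orthonormal eigenvectors $v_1,\dots,v_r$ of $X$ spanning its range.
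\end{theorem}

Think of $Y$ as a ground truth of rank one. By (a), on an open set of measurement matrices the flow returns a matrix whose norm is as large a multiple of $\|Y\|$ as we please. On another open set its limit has rank at least $n-1$. Thus neither a norm nor the rank is minimized approximately.

Next let $X$ and $Y$ have rank at most $n-2$, with neither range containing the other. Applying (b) twice gives two data sets with the {\it same} feasible set, the segment $[X,Y]$, and the flow selects opposite endpoints. So the selected matrix is not a function of the feasible set.

Finally, discarding a null set of data does not help.

\begin{corollary}\label{cor:generic}
Let $n\ge3$ and let $K$ be lower semicontinuous. Suppose that for every $q$ and every nonzero $Y\in\cone$, the following holds for a dense set of $(A_1,\dots,A_q)$, with $y_i=\ip{A_i}{Y}$: if $\varphi_\infty(\mu;\delta Z_0)$ has accumulation points as $\delta\to0$, then one of them minimizes $K$ on $\feas(\mu)$. Then $K$ is constant on the nonzero singular matrices of $\cone$, and no smaller on the nonsingular ones.
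\end{corollary}

\begin{example}
Let $n=3$, $\xi>0$ and $p=\xi^{-1/2}e_1+2e_2$. For $X=\diag(\xi,0,0)$ and $Y=\diag(0,1,1)$, the construction behind part (a) gives
\[
A_1=pp^\top-e_2e_2^\top-2e_3e_3^\top,\qquad
A_2=\tfrac1{\sqrt2}\big(pe_2^\top+e_2p^\top-4e_3e_3^\top\big),\qquad y=(1,0).
\]
The flow selects $X$, however large $\xi$ is.
\end{example}

\subsection{Deep factorizations}

Now let $N\ge2$, $\theta=(W_1,\dots,W_N)$ and $W=W_N\cdots W_1\in\R^{m\times n}$. The $A_i$ are $m\times n$ matrices, $J$ and $S$ are defined as before, and the primal problem is $\dot\theta=-\nabla\ell(\theta)$ with $\ell(\theta)=J(W)$.

\begin{theorem}\label{th:deep}
Let $X,Y\in\R^{m\times n}$ with $1\le r=\rank X\le\min(m,n)-2$, and let all hidden widths be at least $r$. Let $\Pi_L,\Pi_R$ be the orthogonal projections onto $\ker X^\top$ and $\ker X$, and assume that
\begin{equation}\label{eq:admissible}
\Pi_LY\Pi_R\ne0,\qquad \Pi_LY(I-\Pi_R)\ne0 .
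\end{equation}
There are $r(r+1)$ measurements with $J(X)=J(Y)=0$, and constants $C,\delta_0>0$, such that every trajectory with $\|\theta(0)\|=\delta<\delta_0$ converges, and its limit satisfies
\[
\text{either}\qquad \ell=0\ \text{ and }\ \|W-X\|\le C\delta,\qquad\text{or}\qquad \ell\ge 1/8 .
\]
The first alternative holds on an open set of initial conditions whose closure contains $0$. If $N=2$, it holds for almost every initial condition of norm less than $\delta_0$.
\end{theorem}

So any small initialization, balanced or not, which succeeds in fitting the data ends near $X$. Let $\sel(\mu)$ be the set of all limits of final products $W$, along sequences of initial conditions that tend to $0$ and from which the flow reaches zero loss.

\begin{corollary}\label{cor:deep}
Let $\min(m,n)\ge3$ and let all hidden widths be at least $\min(m,n)-2$. Let $K$ be any function on $\R^{m\times n}$ such that $\sel(\mu)$, whenever it is nonempty, contains a minimizer of $K$ on $\{J=0\}$. Then $K$ is constant on the matrices of ranks $1,\dots,\min(m,n)-2$, and no smaller on those of higher rank.
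\end{corollary}

The proofs proceed in the following steps.
\begin{enumerate}
\item The flow leaves the origin along a trajectory of rank one ({\it Lem.~\ref{lem:escape}}). For $n=2$ this trajectory stays in a sector on which the trace is at most its optimal value ({\it Prop.~\ref{prop:two}}).
\item For $n\ge3$, an additional direction lets us steer this trajectory to either of two given solutions ({\it Lem.~\ref{lem:three}}). This yields Theorem~\ref{th:class}.
\item In arbitrary rank, we use an additional direction to make every saddle in an invariant set stable in the directions leading to $Y$ ({\it Lem.~\ref{lem:saddles}}). A compactness argument then yields Theorem~\ref{th:univ} ({\it Prop.~\ref{prop:reach}}).
\item For deep factorizations, we bound the growth in the directions leading to $Y$ by the length of the trajectory ({\it Lem.~\ref{lem:errorbound}}).
\end{enumerate}

\section{Background and notation}

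\paragraph{Notation and elementary identities}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $e_j$ for coordinate vectors. The letters $c,C$ denote positive constants that may change from line to line.

The operator $H(Z)=\sum_i\ip{A_i}{Z}A_i$ is self-adjoint and positive semi-definite, and $S(Z)=S(0)-H(Z)$. If $X$ is feasible, then
\begin{equation}\label{eq:feasid}
S(Z)=H(X-Z),\qquad \ip{S(Z)}{X-Z}=2J(Z).
\end{equation}
Along~\eqref{eq:flow} we have
\begin{equation}\label{eq:energy}
\frac{d}{dt}J=-2\tr(SZS),\qquad
\frac{d}{dt}\tr Z=2\ip SZ\le2\lambda_{\max}(S(0))\tr Z .
\end{equation}
Hence solutions exist for all $t\ge0$. A point $Z\in\cone$ is an equilibrium if and only if $S(Z)Z=0$, and $J$ decreases strictly along all other trajectories. The columns of $U$ solve the linear equation $\dot\xi=S(Z(t))\xi$, so the rank is constant along a trajectory.

\paragraph{Polynomial gradient flows}
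We use two classical facts.

\begin{lemma}\label{lem:loja}
Let $\ell\ge0$ be a polynomial and consider $\dot\theta=-\nabla\ell(\theta)$.
\begin{enumerate}
\item[(a)] The arcs of trajectories contained in a given bounded set have uniformly bounded length. In particular, every bounded trajectory converges to a critical point.
\item[(b)] If $\ell(\theta_*)=0$ and $\varepsilon>0$, every trajectory that comes close enough to $\theta_*$ converges to a zero of $\ell$ within distance $\varepsilon$ of $\theta_*$.
\end{enumerate}
\end{lemma}

Part (a) is~\cite[Theorem~2]{kurdyka}. For (b), the \L ojasiewicz inequality~\cite{loja} gives $\|\nabla\ell\|\ge c\,\ell^\alpha$ near $\theta_*$, for some $\alpha\in(0,1)$. There $\|\dot\theta\|\le-C\frac d{dt}\ell^{1-\alpha}$, so a trajectory starting very near $\theta_*$ is too short to leave the neighborhood.

\paragraph{Persistence of instability}
The next lemma is the usual cone estimate.

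\begin{lemma}\label{lem:unstable}
Let $S_*$ be a symmetric matrix with a positive eigenvalue. There is $\varepsilon>0$ such that, if $S(t)$ is continuous and $\|S(t)-S_*\|\le\varepsilon$ for all $t\ge0$, then $\dot\xi=S(t)\xi$ has an unbounded solution.
\end{lemma}

\begin{proof}
Choose $\gamma\in(0,\lambda_{\max}(S_*))$ so that $M=S_*-\gamma I$ is invertible, and let $\varepsilon$ be the least singular value of $M$. Then
\[
\tfrac12\tfrac d{dt}\,\xi^\top M\xi=\gamma\,\xi^\top M\xi+\|M\xi\|^2+(M\xi)^\top(S-S_*)\xi\ \ge\ \gamma\,\xi^\top M\xi .
\]
Take $\xi(0)$ with $\xi(0)^\top M\xi(0)>0$.
\end{proof}

\section{The rank $1$ trajectory and the classification of regularizers}

The following lemma is essentially the first-phase theorem of Li, Luo and Lyu~\cite{lll}, which sharpens the rank one bottleneck of~\cite{belabbas}. We include a short proof.

\begin{lemma}\label{lem:escape}
Suppose the largest eigenvalue $\lambda$ of $S(0)$ is positive and simple, with unit eigenvector $v$. There is a solution $u:\R\to\R^n$ of $\dot u=S(uu^\top)u$ with $e^{-\lambda t}u(t)\to v$ as $t\to-\infty$. It is a pointwise limit of time translates of the solutions started at $\varepsilon v$, as $\varepsilon\to0^+$. If $u(t)\to x$ as $t\to\infty$ and $xx^\top$ is feasible, then $\widehat X(\mu)=xx^\top$.
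\end{lemma}

\begin{proof}
Let $V_0$ be a matrix with $n$ rows such that $w=V_0^\top v$ is a unit vector. Let $U_T$ solve~\eqref{eq:flow} with $U_T(-T)=e^{-\lambda T}V_0$. Put $V_T(t)=e^{-\lambda t}U_T(t)$ for $t\ge-T$ and $V_T(t)=0$ for $t<-T$. By~\eqref{eq:energy}, $\|V_T\|\le\|V_0\|$. With $M=S(0)-\lambda I\preceq0$, variation of constants gives
\[
V_T(t)=\mathbf 1_{t\ge-T}\,e^{(t+T)M}V_0-\int_{-\infty}^te^{2\lambda s}e^{(t-s)M}H\big(V_T(s)V_T(s)^\top\big)V_T(s)\,ds .
\]
As $T\to\infty$, the first term stays bounded and tends pointwise to $vw^\top$. The map $V\mapsto H(VV^\top)V$ is Lipschitz on bounded sets, and $e^{2\lambda s}$ is integrable at $-\infty$. By Gronwall's inequality and dominated convergence, $V_T(t)$ therefore has a limit, which depends on $V_0$ only through $w$ and equals $vw^\top+O(e^{2\lambda t})$.

Define $u=\lim U_T$ for $V_0=v$. The choice $V_0=vw^\top$ shows that $U_T(t)\to u(t)w^\top$ in general. Now take $V_0=Z_0^{1/2}/\|Z_0^{1/2}v\|$. Then $U_TU_T^\top$ is the trajectory issued from $\delta Z_0$, with $\delta=e^{-2\lambda T}/v^\top Z_0v$. Taking first $t$ and then $T$ large brings $U_T(t)$ as close to $xw^\top$ as we like, and Lemma~\ref{lem:loja}(b) applies.
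\end{proof}

\paragraph{Dimension two}
The next proposition implies Theorem~\ref{th:class}(i).

\begin{proposition}\label{prop:two}
Let $n=2$ and suppose the trace takes more than one value on $\feas(\mu)$. Then $\widehat X(\mu)$ exists and minimizes the trace on $\feas(\mu)$.
\end{proposition}

\begin{proof}
If $y=0$, then $\tr Z$ is nonincreasing and $\widehat X(\mu)=0$. Assume $y\ne0$. Let $X$ be feasible of least trace, let $Y$ be feasible of larger trace, and put $D=Y-X$. The matrix $X$ is singular, since otherwise $X-\varepsilon D$ would be feasible. So $X=xx^\top$ with $x\ne0$.

Choose orthonormal coordinates in which $S(0)=\diag(\lambda_1,\lambda_2)$, $\lambda_1\ge\lambda_2$, and $x_1,x_2\ge0$. Since $\ip{S(0)}X=\|y\|^2$, we have $\lambda_1>0$. Since $\ip{S(0)}D=0$, we have $(\lambda_1-\lambda_2)D_{22}=\lambda_1\tr D>0$. Thus $\lambda_1>\lambda_2$ and $Y_{22}>X_{22}$, and Lemma~\ref{lem:escape} applies with $v=e_1$. On the ray through $x$,
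\begin{equation}\label{eq:ray}
S(uu^\top)=\big(1-\|u\|^2/\|x\|^2\big)S(0).
\end{equation}
If $x_2=0$, this ray is invariant and $u(t)\to x$, as required. Assume $x_2>0$.

Put $\gamma=X_{22}/Y_{22}\in(0,1)$ and $G=X-\gamma Y$. Then $G_{22}=0$ and $H(G)=(1-\gamma)S(0)$. Also $\lambda_1G_{11}=\ip{S(0)}G=(1-\gamma)\|y\|^2$, so $G_{11}>0$. In particular $x_1>0$, and the polar angle $\phi_x$ of $x$ lies in $(0,\pi/2)$. For $w_\phi=(-\sin\phi,\cos\phi)^\top$,
\[
w_\phi^\top Gw_\phi=\sin\phi\,(G_{11}\sin\phi-2G_{12}\cos\phi).
\]
At $\phi=\phi_x$ this equals $-\gamma w_\phi^\top Yw_\phi\le0$. Consequently
\begin{equation}\label{eq:G}
G_{12}>0,\qquad w_\phi^\top Gw_\phi\le0\quad\text{for }0\le\phi\le\phi_x .
\end{equation}

We claim that the sector $\Sigma=\{u\mid\|u\|\le\|x\|,\ 0\le\phi\le\phi_x\}$ is positively invariant. It is closed and convex, so it suffices to check that the vector field does not point outward on any of its three sides.

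On the side $\phi=\phi_x$, Eq.~\eqref{eq:ray} and $\lambda_1>\lambda_2$ give $\dot\phi\le0$.

On the arc $\|u\|=\|x\|$ we have $u^\top S(0)u\ge x^\top S(0)x$. With $Z=uu^\top$, Eq.~\eqref{eq:feasid} gives
\[
u^\top\dot u=\ip{S(Z)}{Z}=-2J(Z)+\ip{S(0)}{X-Z}\le0 .
\]

On the side $\phi=0$, put $B=e_1e_2^\top+e_2e_1^\top$. Then $\dot u_2=-\frac12u_1^3\ip B{H(e_1e_1^\top)}$. Since $H(G)$ is diagonal,
\[
0=\ip B{H(G)}=G_{11}\ip B{H(e_1e_1^\top)}+G_{12}\ip B{H(B)} .
\]
The last term is nonnegative, so $\dot u_2\ge0$. This proves the claim.

By Lemma~\ref{lem:escape}, $u(t)$ lies in $\Sigma$, so it converges to an equilibrium $u_\infty\in\Sigma$. This point is nonzero because $J$ has decreased from $J(0)$. Let $\phi$ be its angle and $Z=u_\infty u_\infty^\top$. Since $S(Z)u_\infty=0$, we have $S(Z)=s\,w_\phi w_\phi^\top$ for some $s\in\R$. By~\eqref{eq:feasid}, $\ip{S(Z)}X=\ip{S(Z)}Y=2J(Z)$. If $J(Z)>0$, then $s>0$ and $s\,w_\phi^\top Gw_\phi=2(1-\gamma)J(Z)>0$, contrary to~\eqref{eq:G}. So $Z$ is feasible, $\tr Z\le\tr X$, and $\widehat X(\mu)=Z$.
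\end{proof}

\paragraph{Dimension three and higher}
Write $X\rightsquigarrow Y$ if there is an elementary data set for which $X$ and $Y$ are feasible and $X$ is selected. This forces $K(X)\le K(Y)$. The first of the next two lemmas uses the explicit solution for commuting measurements from~\cite{gunasekar}.

\begin{lemma}\label{lem:commuting}
For every nonzero $X\in\cone$ there are $X',X''\in\cone$ of rank one with $X'\rightsquigarrow X\rightsquigarrow X''$.
\end{lemma}

\begin{proof}
Consider elementary data with orthonormal $a_i$. Then
\[
U(t)=\exp\Big(\sum_is_i(t)a_ia_i^\top\Big)U(0)
\]
for some scalar functions $s_i$. The quantity $z_i=a_i^\top Za_i=\delta e^{2s_i}a_i^\top Z_0a_i$ obeys $\dot z_i=2(y_i-z_i)z_i$, so it tends to $y_i$. Letting $t\to\infty$ and then $\delta\to0$, we find
\begin{equation}\label{eq:commuting}
\widehat X(\mu)=TZ_0T,\qquad T=\sum_i\Big(\frac{y_i}{a_i^\top Z_0a_i}\Big)^{1/2}a_ia_i^\top .
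\end{equation}
A single measurement with $y_1=a_1^\top Xa_1>0$ thus selects a matrix $X'$ of rank one.

For $X''$, note that $T=Z_0^{-1/2}(Z_0^{1/2}XZ_0^{1/2})^{1/2}Z_0^{-1/2}\succeq0$ satisfies $TZ_0T=X$. Write $T=\sum_it_ia_ia_i^\top$ with $t_i>0$ and $a_i$ orthonormal, and set $y_i=a_i^\top Xa_i=t_i^2a_i^\top Z_0a_i$. By~\eqref{eq:commuting} these data select $X$. The matrix $X''=xx^\top$ with $x=\sum_i\sqrt{y_i}\,a_i$ is feasible.
\end{proof}

\begin{lemma}\label{lem:three}
If $n\ge3$ and $x,x'$ are linearly independent, then $xx^\top\rightsquigarrow x'x'^\top$.
\end{lemma}

\begin{proof}
Let $e$ be a unit vector orthogonal to $x$ and $x'$. Define $c_1,c_2,c_3\in\Span\{x,x'\}$ by
\[
(c_i^\top x)_i=(1,1,\sqrt2),\qquad(c_i^\top x')_i=(1,-1,\sqrt2).
\]
Set $a_i=\kappa e+c_i$ and $y=(1,1,2)$, where $\kappa>0$ will be large. The two displayed vectors and $(1,1,1)$ are linearly independent, so the $a_i$ form a basis of $\Span\{e,x,x'\}$. Both $xx^\top$ and $x'x'^\top$ are feasible.

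As $\kappa\to\infty$ we have $\kappa^{-2}S(0)\to4ee^\top$. So Lemma~\ref{lem:escape} applies, with $v\to e$, and $u(t)$ lies in the span of the $a_i$. Put
\[
\zeta=\kappa e^\top u,\qquad b_i=c_i^\top u,\qquad z_i=a_i^\top u=\zeta+b_i,\qquad g_i=(y_i-z_i^2)z_i .
\]
Then $\dot u=\sum_ig_ia_i$, so that
\[
\dot\zeta=\kappa^2\sum_ig_i,\qquad\dot b_j=\sum_i(c_j^\top c_i)g_i .
\]
When $b=0$ and $0<\zeta\le1.1$, we have $\sum_ig_i=(4-3\zeta^2)\zeta\ge0.37\zeta$. When $b=0$ and $\zeta=1.1$, we have $2J=\sum_i(y_i-z_i^2)^2=0.7123$. Hence there is $\eta\in(0,1)$, independent of $\kappa$, such that on the region
\[
0<\zeta\le1.1,\qquad\|b\|\le\eta\zeta
\]
we have $\sum_ig_i\ge\zeta/4$, and $2J<1$ on its face $\zeta=1.1$. On this region $\|\dot b\|\le C\zeta$, with $C$ independent of $\kappa$.

Take $\kappa$ so large that $\eta\kappa^2/4>C$ and that $\|b\|<\eta\zeta$ at the vector $v$. Then $u(t)$ lies in the region for very negative $t$. There $\|b\|-\eta\zeta$ decreases and $\zeta$ grows exponentially, so $u(t)$ reaches the face $\zeta=1.1$. At that time all $z_i>0$ and $2J<1$. Since $z_i=0$ would imply $2J\ge1$, the $z_i$ stay positive and bounded away from zero afterwards. They are also bounded, so $u(t)$ converges to an equilibrium. There all $g_i=0$, whence $z_i=\sqrt{y_i}$ and $u=x$.
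\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:class}(ii)]
By Lemma~\ref{lem:three}, $K$ takes the same value at any two non-proportional matrices of rank one, hence at all matrices of rank one. By Lemma~\ref{lem:commuting}, it takes this value at every nonzero matrix.
\end{proof}

\begin{remark}
In Lemma~\ref{lem:three} the ratio $\|x\|/\|x'\|$ is arbitrary, and the spectral gap of $\sum_iA_i$ tends to infinity with $\kappa$. So a large gap, which accompanies near minimization of the trace in the experiments of~\cite{belabbas}, does not by itself imply it.
\end{remark}

\section{Invariant subspaces and selection of a prescribed solution}

We prove Theorem~\ref{th:univ} for $r\le n-2$, and give the changes for $r=n-1$ at the end.

\paragraph{The data}
Write $X=\sum_{j=1}^r\xi_jv_jv_j^\top$ with $\xi_j>0$ and $v_j$ orthonormal, and put $D=Y-X$. The compression of $Y$ to $\ker X$ is nonzero and $\dim\ker X\ge2$. So there is a unit vector $e\in\ker X$ such that $e^\top Ye$ is positive and smaller than the trace of this compression. Put
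\[
F=\range X\oplus\R e,
\]
and let $\Pi$ be the orthogonal projection onto $F^\perp$. Then $d=\tr(\Pi Y)>0$. Set
\[
p_0=e,\qquad p_j=\sqrt{j/\xi_j}\,(v_j+\kappa e)\quad(1\le j\le r),\qquad P=[p_0,\dots,p_r].
\]
The columns of $P$ form a basis of $F$, and $P^\top XP=\Lambda:=\diag(0,1,\dots,r)$ for every $\kappa$. Matrices of size $r+1$ are indexed by $0,\dots,r$. Since $e^\top De>0$, we can fix $\kappa$ so large that
\begin{equation}\label{eq:shear}
p_j^\top Dp_j>e^\top De,\qquad 1\le j\le r .
\end{equation}

For symmetric $Z$ and $V$, define
\[
\nu(Z)=\frac{\tr(\Pi Z)}d,\qquad\Delta(Z)=X+\nu(Z)D-Z,\qquad\cB(V)=P^\top VP-(e^\top Ve)I .
\]
The affine map $\Delta$ vanishes exactly on the line through $X$ and $Y$. With $E=\cB(\Delta)$ and $z=-e^\top\Delta e$, our loss is
\begin{equation}\label{eq:loss}
J(Z)=\frac12\|E\|^2+\frac\omega2\big(z^2+\|\Pi\Delta\|^2\big),\qquad\omega\in\{0,1\}.
\end{equation}
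This is half a sum of squares of affine functions, so it defines a data set $\mu$. Both $X$ and $Y$ are feasible.

For part (a) we take $\omega=0$. The measurements are then the coordinates of $E$ in an orthonormal basis of the symmetric matrices with $E_{00}=0$, a space of dimension $r(r+3)/2$. For part (b) we take $\omega=1$. Then $J=0$ means $P^\top\Delta P=0$ and $\Pi\Delta=0$, that is, $\Delta=0$. The feasible set is thus the required one.

\paragraph{An invariant set}
Put
\[
R=E-(\tr E+\omega z)\,e_0e_0^\top,\qquad\tau=-\ip{PRP^\top}{D}/d .
\]
Differentiating~\eqref{eq:loss} gives, for symmetric $V$,
\begin{equation}\label{eq:S}
\ip{S(Z)}V=\ip{PRP^\top+\tau\Pi}V+\omega\ip{\Pi\Delta}{\Pi V-\nu(V)\Pi D}.
\end{equation}
If $\range Z\subset F$, then $\nu=0$ and $\Pi\Delta=0$. In that case $S(Z)=PRP^\top+\tau\Pi$, which maps $F$ into itself. The closed set
\[
\cM=\{Z\in\cone\mid\range Z\subset F,\ \rank Z\le r\}
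\]
is therefore invariant. A matrix $Z\in\cM$ is determined by the singular matrix $\tilde Z=P^\top ZP\succeq0$, and
\begin{equation}\label{eq:onM}
z=\tilde Z_{00},\qquad E=\Lambda+zI-\tilde Z .
\end{equation}
Applying~\eqref{eq:onM} to a vector in $\ker\tilde Z$ gives $z\le\|E-\Lambda\|$. Hence the sublevel sets of $J$ in $\cM$ are compact.

On $\cone$, the function $\nu$ is nonnegative and vanishes exactly when $\range Z\subset F$. Along the flow, $d\cdot\dot\nu=\ip{S}{\Pi Z+Z\Pi}$. Using~\eqref{eq:S} and $\Pi P=0$, we get
\[
\dot\nu=2\tau\nu+\frac\omega d\ip{\nu\Pi D-\Pi Z}{\Pi Z+\Pi Z\Pi-2\nu\Pi D}.
\]
Since $\ip ab\le\frac14\|a+b\|^2$ and $\|\Pi Z\Pi\|\le\tr(\Pi Z)$, it follows that
\begin{equation}\label{eq:nu}
\dot\nu\le(2\tau+C\nu)\,\nu\qquad\text{on }\cone .
\end{equation}

\paragraph{The saddles}
The following is a variant of the computation of critical points by Baldi and Hornik~\cite{baldi}.

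\begin{lemma}\label{lem:saddles}
The set $\cM$ contains finitely many equilibria. At each of them other than $X$, we have $\tau<0$, and the restriction of $S$ to $F$ has both a positive and a negative eigenvalue.
\end{lemma}

\begin{proof}
Let $Z\in\cM$ satisfy $S(Z)Z=0$. Since $P$ is injective, $R\tilde Z=0$, and by transposition $\tilde ZR=0$. By~\eqref{eq:onM}, the matrix $\Gamma=R+\tilde Z$ is diagonal, with $\Gamma_{jj}=j+z$ for $j\ge1$. Moreover $\Gamma\tilde Z=\tilde Z^2=\tilde Z\Gamma$.

Suppose $z>0$. Then $\Gamma_{00}z=(\tilde Z^2)_{00}>0$, so $\Gamma\succ0$. Now $R$ vanishes on $\range\tilde Z$ and agrees with $\Gamma$ on $\ker\tilde Z\ne0$. Thus $\tr R>0$. But $\tr R=-\omega z\le0$ by the definition of $R$.

Hence $z=0$, and row and column $0$ of $\tilde Z$ vanish. The remaining block commutes with $\diag(1,\dots,r)$, so it is diagonal, and $\tilde Z_{jj}\in\{0,j\}$. This leaves $2^r$ possibilities. Let $\mathcal I=\{j\ge1\mid\tilde Z_{jj}=0\}$, which is empty only for $Z=X$. Then
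\[
R=\sum_{j\in\mathcal I}j\,(e_je_j^\top-e_0e_0^\top),\qquad
\tau=-\frac1d\sum_{j\in\mathcal I}j\,(p_j^\top Dp_j-e^\top De).
\]
If $\mathcal I\ne\emptyset$, then $\tau<0$ by~\eqref{eq:shear}. Also $R$ is indefinite, hence so is $PRP^\top$ on $F$.
\end{proof}

\paragraph{Convergence to the prescribed solution}
The next argument is modeled on the convergence of gradient lines to broken trajectories in Morse theory~\cite{banyaga}.

\begin{proposition}\label{prop:reach}
Let $\mu_k\to\mu$, and let $Z_k(t)$ be trajectories for the data $\mu_k$ with $Z_k(0)\succ0$ and $Z_k(0)\to0$. Then $\liminf_k\inf_{t\ge0}\|Z_k(t)-X\|=0$.
\end{proposition}

\begin{proof}
The symbols $J$ and $S$ refer to $\mu$, and $S_k$ refers to $\mu_k$. Let
\[
\Omega=\Big\{Z\in\cM\ \Big|\ \liminf_k\inf_{t\ge0}\|Z_k(t)-Z\|=0\Big\}.
\]
This set is closed and contains $0$. It is positively invariant for the flow of $\mu$, by continuous dependence on initial conditions and parameters. The function $J$ attains its minimum over $\Omega$ at a point $Z_*$, which must be an equilibrium. We assume $Z_*\ne X$ and find a point of $\Omega$ with smaller loss.

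Put $S_*=S(Z_*)$. By Lemma~\ref{lem:saddles}, Lemma~\ref{lem:unstable} applies both to $S_*$ and to $-S_*|_F$. Let $\varepsilon$ be the smaller of the two constants it provides. By Lemma~\ref{lem:saddles} and~\eqref{eq:nu}, there is a closed ball $B$ of some radius $\rho>0$ around $Z_*$ in $\cone$ such that
\begin{enumerate}
\item $Z_*$ is the only equilibrium in $B\cap\cM$;
\item $\dot\nu\le-c\nu$ on $B$ for the flow of $\mu$;
\item $\|S-S_*\|\le\varepsilon$ on $B$, and $\|S_k-S_*\|\le\varepsilon$ on $B$ for large $k$.
\end{enumerate}

Pass to a subsequence with $Z_k(t_k)\to Z_*$. For large $k$, the trajectory $Z_k=U_kU_k^\top$ leaves $B$ after time $t_k$. Indeed, $U_k$ is invertible, so every solution of $\dot\xi=S_k(Z_k(t))\xi$ has the form $U_k(t)\xi_0$. If $Z_k$ stayed in $B$, all of these would be bounded, contrary to item 3 and Lemma~\ref{lem:unstable}.

Let $t_k'>t_k$ be the first time at which $\|Z_k-Z_*\|=\rho$. Since $Z_*$ is an equilibrium, $t_k'-t_k\to\infty$. By the Arzel\`a--Ascoli theorem, a subsequence of $Z_k(t_k'+\cdot)$ converges locally uniformly to a solution $Z^\sharp:(-\infty,0]\to B$ of the flow of $\mu$, with $\|Z^\sharp(0)-Z_*\|=\rho$.

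We show that $Z^\sharp$ lies in $\cM$. By item 2, $\nu(Z^\sharp(t))$ would be unbounded as $t\to-\infty$ unless it vanishes identically. So $\range Z^\sharp(t)\subset F$, and $S(Z^\sharp(t))$ preserves $F$. Write $Z^\sharp(t)=\Phi(t)Z^\sharp(0)\Phi(t)^\top$, where $\dot\Phi=S(Z^\sharp)\Phi$ and $\Phi(0)=I$. If $Z^\sharp(0)$ had rank $r+1$, then $\Phi(t)|_F$ would be bounded for $t\le0$. This contradicts Lemma~\ref{lem:unstable}, applied to $-S_*|_F$ in reversed time.

Hence $Z^\sharp(0)\in\Omega$. The limit points of $Z^\sharp(t)$ as $t\to-\infty$ are equilibria in $B\cap\cM$, so $Z^\sharp(t)\to Z_*$ by item 1. Since $Z^\sharp$ is not constant, $J(Z^\sharp(0))<J(Z_*)$. This contradicts the choice of $Z_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:univ}]
By Proposition~\ref{prop:reach}, every sequence of trajectories of the kind considered has a subsequence passing arbitrarily close to $X$. It suffices to show that such trajectories converge to feasible points that tend to $X$. In part (b) the data are fixed, and this is Lemma~\ref{lem:loja}(b), applied to $U=Z^{1/2}$.

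In part (a) we need an estimate that is uniform in the data. As in~\eqref{eq:S}, a combination $\sum_is_iA_i$ equals $PRP^\top+\tau\Pi$ for some scalar $\tau$, where $R=E-(\tr E)e_0e_0^\top$ and $E$ has coordinates $s$. If this combination annihilates $X$, then $R\Lambda=0$. So columns $1,\dots,r$ of $E$ vanish, and $E=0$ because $E$ is symmetric with $E_{00}=0$. Thus the quadratic form
\[
s\mapsto\tr\Big[\Big(\sum_is_iA_i\Big)Z\Big(\sum_is_iA_i\Big)\Big]
\]
is positive definite at $Z=X$. It remains uniformly so for $Z$ near $X$ and data $\mu'$ near $\mu$. By~\eqref{eq:energy}, the loss $J'$ of $\mu'$ satisfies $\frac d{dt}J'\le-cJ'$ in this neighborhood, and $\|\dot Z\|\le C\sqrt{J'}$. A trajectory passing through a point $Z_1$ close to $X$ therefore has remaining length at most $C\sqrt{J'(Z_1)}$, stays in the neighborhood, and converges to a feasible point. As $(\mu',Z_1)\to(\mu,X)$, this length tends to zero.

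Finally, let $r=n-1$. We delete $e$, $z$ and the index $0$ from the construction. Thus $F=\range X$, $p_j=\sqrt{j/\xi_j}\,v_j$, $\cB(V)=P^\top VP$ and $R=E$. The additional hypothesis gives $p_j^\top Dp_j>0$ in place of~\eqref{eq:shear}. On $\cM$ we have $E=\Lambda-\tilde Z$, so the equilibria have $R=\sum_{j\in\mathcal I}je_je_j^\top$. When $\mathcal I\ne\emptyset$, again $\tau<0$ and $S$ has a positive eigenvalue. The negative eigenvalue served only to prove $\rank Z^\sharp\le r$, which is now automatic. The rest is unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
Let $(X,Y)$ be a pair covered by Theorem~\ref{th:univ}. Approximate the measurements of part (a) by members of the dense set. This produces matrices $X_k\to X$ with $K(X_k)\le K(Y)$, so $K(X)\le K(Y)$.

Now let $X\ne0$ be singular and $Y\ne0$ arbitrary. For a vector $x$ of generic direction and large norm, Theorem~\ref{th:univ} covers both $(X,xx^\top)$ and $(xx^\top,Y)$. Hence $K(X)\le K(xx^\top)\le K(Y)$.
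\end{proof}

\section{Finite length and factorizations of arbitrary depth}

For rectangular factorizations, a direction in which $S$ is nonzero can be unstable whatever the sign of $S$. We therefore arrange for the coefficient $\tau$ to vanish at the saddles, and to have a stabilizing sign at the next order.

\paragraph{The data}
Put $D=Y-X$. By~\eqref{eq:admissible}, a generic orthonormal pair $e,w\in\ker X^\top$ satisfies $e^\top Y(I-\Pi_R)\ne0$ and $w^\top Y\Pi_R\ne0$. Choose a unit vector $w'\in\ker X$ with $d=w^\top Yw'\ne0$. Choose a basis $Q=[q_1,\dots,q_r]$ of $\range X^\top$ with $e^\top Dq_j=e^\top Yq_j\ne0$ for all $j$.

The vectors $Xq_j$ form a basis of $\range X$, so there are $p_1,\dots,p_r\in\range X$ with $p_i^\top Xq_j=j\delta_{ij}$. Adding a multiple of $e$ to each $p_j$ preserves these relations, and we do so to obtain $p_j^\top Dq_j=0$. Set $p_0=\kappa e$ with $\kappa>0$. Then $P=[p_0,\dots,p_r]$ is a basis of $F=\range X\oplus\R e$. Define the $(r+1)\times r$ matrices
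\[
\Lambda=P^\top XQ,\qquad\tilde D=P^\top DQ,\qquad\Lambda_\nu=\Lambda+\nu\tilde D .
\]

For small $\nu$, the singular values $\sigma_j(\nu)$ of $\Lambda_\nu$ are simple and analytic, with $\sigma_j(0)=j$. The matrix $M=\Lambda^\top\tilde D+\tilde D^\top\Lambda$ has zero diagonal. It does not depend on $\kappa$, because row $0$ of $\Lambda$ vanishes. Second order perturbation theory for $\Lambda_\nu^\top\Lambda_\nu$ gives
\[
\sigma_j(\nu)^2=j^2+\Big((\tilde D^\top\tilde D)_{jj}+\sum_{k\ne j}\frac{M_{jk}^2}{j^2-k^2}\Big)\nu^2+O(\nu^3).
\]
Since $(\tilde D^\top\tilde D)_{jj}\ge\kappa^2(e^\top Dq_j)^2$, we can fix $\kappa$ so that all coefficients of $\nu^2$ are positive. We then fix $\nu_0>0$ such that, for $|\nu|\le\nu_0$, the $\sigma_j(\nu)$ are distinct and
\begin{equation}\label{eq:sigma}
\sigma_j(\nu)\ge\tfrac12,\qquad\nu\,\sigma_j'(\nu)\ge0 .
\end{equation}
If $\Lambda_\nu=\sum_j\sigma_ju_jv_j^\top$ is the singular value decomposition, then $\sigma_j'=u_j^\top\tilde Dv_j$.

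For $W\in\R^{m\times n}$, put
\[
\nu=\frac{w^\top Ww'}{d},\qquad\tilde W=P^\top WQ,\qquad E=\Lambda_\nu-\tilde W,\qquad J(W)=\frac12\|E\|^2 .
\]
These are $r(r+1)$ measurements, $J(X)=J(Y)=0$, and
\begin{equation}\label{eq:Sdeep}
S(W)=PEQ^\top+\tau\,ww'^\top,\qquad\tau=-\ip E{\tilde D}/d .
\end{equation}

\begin{lemma}\label{lem:errorbound}
For every bounded set of parameters there is a constant $C$ such that, for each $\theta$ in this set with $|\nu|\le\nu_0$, there is $\mathcal I\subset\{1,\dots,r\}$ with
\[
\Big\|E-\sum_{j\in\mathcal I}\sigma_ju_jv_j^\top\Big\|\le C\|\nabla\ell(\theta)\| .
\]
Consequently, $-\nu\ip E{\tilde D}\le C|\nu|\,\|\nabla\ell(\theta)\|$.
\end{lemma}

\begin{proof}
Put $\varepsilon=\|\nabla\ell(\theta)\|$. We have $SW^\top=-(\nabla_{W_N}\ell)W_N^\top$ and $W^\top S=-W_1^\top\nabla_{W_1}\ell$, so both are $O(\varepsilon)$. The pseudo-inverses $P^+$ and $Q^+$ annihilate $w$ and $w'$, respectively. Thus~\eqref{eq:Sdeep} gives
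\[
E\tilde W^\top=P^+SW^\top P=O(\varepsilon),\qquad\tilde W^\top E=Q^\top W^\top S(Q^+)^\top=O(\varepsilon).
\]
Change orthonormal bases so that
\[
\Lambda_\nu=\begin{pmatrix}\Sigma\\0\end{pmatrix},\qquad\Sigma=\diag(\sigma_1,\dots,\sigma_r),\qquad\tilde W=\begin{pmatrix}B\\g^\top\end{pmatrix}.
\]
Taking antisymmetric parts in the two estimates shows that $\Sigma g$, $\Sigma B^\top-B\Sigma$ and $B^\top\Sigma-\Sigma B$ are $O(\varepsilon)$. Hence $\Sigma^2B-B\Sigma^2=O(\varepsilon)$. So $g$ and the off-diagonal entries of $B$ are $O(\varepsilon)$. The diagonal of $\tilde W^\top E$ now gives $B_{jj}(\sigma_j-B_{jj})=O(\varepsilon)$, so each $B_{jj}$ is within $O(\varepsilon)$ of $0$ or of $\sigma_j$. This proves the first claim. It implies $\ip E{\tilde D}=\sum_{j\in\mathcal I}\sigma_j'(\nu)+O(\varepsilon)$, and the second claim follows from~\eqref{eq:sigma}.
\end{proof}

\paragraph{Confinement of the trajectory}
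We use the conservation of the matrices $W_kW_k^\top-W_{k+1}^\top W_{k+1}$ along the flow~\cite{ach,dhl}. When they all vanish, every $W_k$ has operator norm $\|W\|_{\rm op}^{1/N}$.

\begin{proof}[Proof of Theorem~\ref{th:deep}]
Let $\Pi$ be the orthogonal projection onto $F^\perp$, and put
\[
\beta=\|\Pi W_N\|^2+\|W_1\Pi_R\|^2 .
\]
By~\eqref{eq:Sdeep}, $\Pi S=S\Pi_R=\tau ww'^\top$. Therefore
\[
\dot\beta=2\ip{\Pi S}W+2\ip{S\Pi_R}W=-4\nu\ip E{\tilde D}.
\]
Fix $\rho>0$, to be chosen below, and let $\delta=\|\theta(0)\|$ be small. Let $T\le\infty$ be the first time at which $\max_k\|W_k\|_{\rm op}=\rho$ or $|\nu|=\nu_0$. Since $w\in F^\perp$ and $w'\in\ker X$, we have $|\nu|\le C_\rho\beta$ up to time $T$. Lemma~\ref{lem:errorbound} then gives $\dot\beta\le C_\rho\|\dot\theta\|\beta$. By Lemma~\ref{lem:loja}(a), $\int_0^T\|\dot\theta\|\,dt\le C_\rho$. Hence, up to time $T$,
\begin{equation}\label{eq:confined}
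\beta\le C_\rho\delta^2,\qquad|\nu|\le C_\rho\delta^2,\qquad\|W-(I-\Pi)W(I-\Pi_R)\|\le C_\rho\delta .
\end{equation}

The loss is at most $\ell(0)+1$ for small $\delta$. This bounds $\tilde W=\Lambda_\nu-E$, and $\tilde W$ determines $(I-\Pi)W(I-\Pi_R)$ linearly. So $\|W\|\le C_0$ up to time $T$, with $C_0$ independent of $\rho$, provided $\delta$ is small in terms of $\rho$. The conserved matrices are $O(\delta^2)$. By compactness, it follows that $\max_k\|W_k\|_{\rm op}\le C_0^{1/N}+1$ for small $\delta$. Choose $\rho=C_0^{1/N}+2$. Then neither stopping condition can occur, and $T=\infty$.

The trajectory is bounded, so it converges to a critical point. There $E=\sum_{j\in\mathcal I}\sigma_ju_jv_j^\top$ by Lemma~\ref{lem:errorbound}. If $\mathcal I\ne\emptyset$, then $\ell\ge1/8$ by~\eqref{eq:sigma}. If $\mathcal I=\emptyset$, then $\ell=0$ and $P^\top(W-X)Q=\nu\tilde D$, and~\eqref{eq:confined} gives $\|W-X\|\le C\delta$.

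\smallskip\noindent{\it Zero loss is attained.}
The initial conditions leading to zero loss form an open set, by Lemma~\ref{lem:loja}(b). To find arbitrarily small ones we use an imbalance between the layers, as in~\cite{mvm}. Let $\iota_0$ be an isometry of $\R^r$ onto $\range X^\top$, and let $\iota_k$ embed $\R^r$ isometrically in the $k$th hidden layer. By~\eqref{eq:Sdeep}, the parameters of the form
\[
W_k=\iota_kB_k\iota_{k-1}^\top\quad(k<N),\qquad W_N=B_N\iota_{N-1}^\top,\quad\range B_N\subset F,
\]
make up an invariant subspace. Start from $B_k=\varepsilon(N-k)I$ for $k<N$ and $B_N=0$. The conservation laws give $B_kB_k^\top\succeq\varepsilon^2I$ for $k<N$ at all times. At the limit, $0=\nabla_{W_N}\ell=-PEQ^\top\iota_0(B_{N-1}\cdots B_1)^\top\iota_{N-1}^\top$, which forces $E=0$.

\smallskip\noindent{\it The case $N=2$.}
Consider a limit with $\mathcal I\ne\emptyset$, and put $A=P^\top W_2$ and $B=W_1Q$. We can vary $A$ and $B$ freely while keeping $w^\top W_2$ and $W_1w'$, and hence $\nu$, fixed. The Hessian of $\ell$ in such a direction $(A',B')$ is
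\[
\|A'B+AB'\|^2-2\ip E{A'B'} .
\]
The rank of $AB$ is $r-|\mathcal I|$, which is less than the hidden width. So there is a unit vector $h$ with $Ah=0$ or $h^\top B=0$. Pick $j\in\mathcal I$. In the first case take $A'=\varepsilon u_jh^\top$ and $B'=hv_j^\top$, and in the second take $A'=u_jh^\top$ and $B'=\varepsilon hv_j^\top$. The Hessian equals $-2\varepsilon\sigma_j+O(\varepsilon^2)$, which is negative for small $\varepsilon>0$. For a smooth gradient flow, the initial conditions that converge to a critical point with a negative Hessian eigenvalue form a null set~\cite{bah}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:deep}]
For the data of Theorem~\ref{th:deep} we have $\sel(\mu)=\{X\}$, so $K(X)\le K(Y)$ whenever~\eqref{eq:admissible} holds. Let $1\le\rank X\le\min(m,n)-2$ and let $Y\ne0$ be arbitrary. For generic vectors $u,v$, both pairs $(X,uv^\top)$ and $(uv^\top,Y)$ satisfy~\eqref{eq:admissible}. Hence $K(X)\le K(uv^\top)\le K(Y)$.
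\end{proof}

\section{Conclusion}

For the factorization $UU^\top$, the nuclear norm is an implicit regularizer in dimension two, and there is no nontrivial one in any higher dimension. The obstruction survives approximation and perturbation of the data, and it appears at every depth. A general description of the selected matrix must use more of the loss than its set of minimizers, as the greedy procedure of~\cite{lll} does.

\paragraph{What remains open?}
Our data sets are constructed for the purpose, and the results do not contradict recovery theorems for restricted classes of measurements such as~\cite{lmz,stoger}. In particular, we do not decide whether a regularizer exists for matrix completion, where each measurement reveals one entry. Like the conjecture of~\cite{gunasekar}, our statements concern the limit of vanishing initialization, and we give no bound on how small the initialization must be. Finally, for depth $N\ge3$ we have shown that every small initialization which fits the data ends near $X$, and that these form a nonempty open set. We have not shown that they have full measure.

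\begin{thebibliography}{99}

\bibitem{ach}
S.~Arora, N.~Cohen, and E.~Hazan.
On the optimization of deep networks: Implicit acceleration by overparameterization.
In {\em International Conference on Machine Learning}, 2018.

\bibitem{achl}
S.~Arora, N.~Cohen, W.~Hu, and Y.~Luo.
Implicit regularization in deep matrix factorization.
In {\em Advances in Neural Information Processing Systems}, 2019.

\bibitem{bah}
B.~Bah, H.~Rauhut, U.~Terstiege, and M.~Westdickenberg.
Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers.
{\em Information and Inference}, 11:307--353, 2022.

\bibitem{baldi}
P.~Baldi and K.~Hornik.
Neural networks and principal component analysis: Learning from examples without local minima.
{\em Neural Networks}, 2:53--58, 1989.

\bibitem{banyaga}
A.~Banyaga and D.~Hurtubise.
{\em Lectures on Morse Homology}.
Kluwer, 2004.

\bibitem{belabbas}
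M.~A. Belabbas.
On implicit regularization: Morse functions and applications to matrix factorization.
arXiv:2001.04264, 2020.

\bibitem{dauber}
A.~Dauber, M.~Feder, T.~Koren, and R.~Livni.
Can implicit bias explain generalization? Stochastic convex optimization as a case study.
In {\em Advances in Neural Information Processing Systems}, 2020.

\bibitem{dhl}
S.~S. Du, W.~Hu, and J.~D. Lee.
Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced.
In {\em Advances in Neural Information Processing Systems}, 2018.

\bibitem{gunasekar}
S.~Gunasekar, B.~Woodworth, S.~Bhojanapalli, B.~Neyshabur, and N.~Srebro.
Implicit regularization in matrix factorization.
In {\em Advances in Neural Information Processing Systems}, 2017.

\bibitem{kurdyka}
K.~Kurdyka.
On gradients of functions definable in o-minimal structures.
{\em Annales de l'Institut Fourier}, 48:769--783, 1998.

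\bibitem{lmz}
Y.~Li, T.~Ma, and H.~Zhang.
Algorithmic regularization in over-parameterized matrix sensing and neural networks with quadratic activations.
In {\em Conference on Learning Theory}, 2018.

\bibitem{lll}
Z.~Li, Y.~Luo, and K.~Lyu.
Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning.
In {\em International Conference on Learning Representations}, 2021.

\bibitem{loja}
S.~\L ojasiewicz.
{\em Ensembles semi-analytiques}.
IHES preprint, 1965.

\bibitem{mvm}
H.~Min, R.~Vidal, and E.~Mallada.
On the convergence of gradient flow on multi-layer linear models.
In {\em International Conference on Machine Learning}, 2023.

\bibitem{neyshabur}
B.~Neyshabur, R.~Tomioka, and N.~Srebro.
In search of the real inductive bias: On the role of implicit regularization in deep learning.
arXiv:1412.6614, 2014.

\bibitem{razin}
N.~Razin and N.~Cohen.
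Implicit regularization in deep learning may not be explainable by norms.
In {\em Advances in Neural Information Processing Systems}, 2020.

\bibitem{stoger}
D.~St\"oger and M.~Soltanolkotabi.
Small random initialization is akin to spectral learning: Optimization and generalization guarantees for overparameterized low-rank matrix reconstruction.
In {\em Advances in Neural Information Processing Systems}, 2021.

\bibitem{vardi}
G.~Vardi.
On the implicit bias in deep-learning algorithms.
arXiv:2208.12591, 2022.

\bibitem{vs}
G.~Vardi and O.~Shamir.
Implicit regularization in ReLU networks with the square loss.
In {\em Conference on Learning Theory}, 2021.

\bibitem{woodworth}
B.~Woodworth, S.~Gunasekar, J.~D. Lee, E.~Moroshko, P.~Savarese, I.~Golan, D.~Soudry, and N.~Srebro.
Kernel and rich regimes in overparametrized models.
In {\em Conference on Learning Theory}, 2020.

\bibitem{zxlz}
L.~Zhang, Z.-Q.~J. Xu, T.~Luo, and Y.~Zhang.
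Limitation of characterizing implicit regularization by data-independent functions.
arXiv:2201.12198, 2022.

\end{thebibliography}

\end{document}
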